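\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Alg}{\textsc{LqgScale}}
\newcommand{\Sup}{\textsc{LqgAll}}
\newcommand{\reg}{\mathrm{REGRET}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\hG}{\hat{\mathbf{G}}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\Ups}{\Upsilon}

\title{Adaptive Control with $\tilde{\OO}(\sqrt T)$ Regret in the Singular\\ Linear Quadratic Gaussian (LQG) Setting}
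\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider adaptive control of an unknown, partially observed linear system with Gaussian noise, where the cost is any convex quadratic form in the output and the input. The known $\sqrt T$ regret bounds against the optimal LQG cost require a positive definite input weight and nondegenerate noise. We remove both requirements. One policy, given only the cost, has regret $\tilde{\OO}(\sqrt T)$ almost surely on every stabilizable and detectable system. This includes minimum variance control with zeros on and outside the unit circle, where no optimal controller need exist. For stable systems we prove a finite-time bound that does not involve the system order or any controllability, observability or excitation constant. It depends only polylogarithmically on the smallest eigenvalues of the input weight and of the measurement noise covariance. We also show that some power of the logarithm of the input weight must appear in any such bound.
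\end{abstract}

\section{Introduction}

An adaptive controller has to learn a system while paying for every input it tries. In the linear quadratic Gaussian (LQG) setting it sees only noisy outputs, so it must learn a filter as well as a feedback law. Its regret is the amount by which its total cost over $T$ steps exceeds $T$ times the optimal average cost.

\citet{lale} give a regret bound of $\tilde{\OO}(\sqrt T)$ for the cost $y^\top Qy+u^\top Ru$ with $Q\succeq0$ and $R\succ0$. They assume nondegenerate noise and a stable, minimal system of known order, together with contractivity and closed-loop excitation conditions. \citet{athrey} obtain the same rate by additive exploration. For $Q,R\succ0$ and nondegenerate noise, \citet{liu} obtains $\OO(\sqrt T)$ expected regret on a known compact family of possibly unstable systems.

All these results concern \emph{regular} problems, in which the optimal controller exists and the optimal closed loop forgets its past exponentially fast. A general convex quadratic cost need not give a regular problem. Minimum variance control has $R=0$, and a noiseless sensor makes the filtering problem singular in the same way. The optimal cost may then be approached only by controllers whose gain and memory diverge. In Example~\ref{ex}, coming within $T^{-1/2}$ of the optimum requires input variance of order at least $T^{k-1/2}$, where $k$ can be any positive integer. A bound that is polynomial in the gain of the controller therefore does not yield a $\sqrt T$ rate through regularization.

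\textbf{Contributions:} We show that the $\sqrt T$ rate does not need regularity.
\begin{enumerate}
\item A single policy has regret at most $\sqrt T\log^5T$ for all large $T$, almost surely, on every stabilizable and detectable system (Theorem~\ref{thm:main}). The cost and the noise covariance may have any rank. The policy is not given the horizon, the order, parameter bounds or a stabilizing controller.
\item For stable systems with known decay bounds, our algorithm \Alg{} has an explicit finite-time guarantee (Theorem~\ref{thm:finite}). In the setting of \citet{lale}, it depends on $r=\min\{\lambda_{\min}(R),\sigma_z^2\}$ only through $\log^2(1/r)$, where $\sigma_z^2$ is the measurement noise variance. Their guarantee is polynomial in $1/\sigma_z$, in the optimal gains and in the inverse of the smallest Hankel singular value.
\item No policy has a uniform bound of the form $\sqrt T\,\mathrm{polylog}(T)\log^a(1/r)$ with $a<1/2$ (Theorem~\ref{thm:lower}).
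\end{enumerate}
The analysis rests on two estimates that remain useful when the gains are very large. One controls certainty equivalence through a relative model error. The other bounds the price of restarting a controller by a log-determinant. Table~\ref{tab} compares the assumptions with those of earlier work. For a fixed regular problem we do not improve the order in $T$, and the bound of \citet{liu} has no logarithmic factor.

\begin{table}[t]
\centering\small
\caption{Square-root regret bounds for partially observed systems.}\label{tab}
\begin{tabular}{llll}
\toprule
Work & Cost & Noise & System\\
\midrule
\citet{lale} & $Q\succeq0$, $R\succ0$ & nondegenerate & stable, minimal, excited\\
\citet{sim}$^*$ & strongly convex & adversarial & stabilizer given\\
\citet{athrey} & $Q,R\succ0$ & nondegenerate & stable, minimal\\
\citet{liu} & $Q,R\succ0$ & nondegenerate & known compact family\\
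\midrule
\textbf{This work} & any convex quadratic & any Gaussian & stabilizable, detectable\\
\bottomrule
\end{tabular}

\smallskip
$^*$Against linear controllers with prescribed gain and decay bounds.
\end{table}

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. A matrix is stable if its spectral radius is less than one. The relation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$. Constants in $\OO(\cdot)$ may depend on the system.

The system is
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+z_t,\qquad t\ge0,
\end{equation}
with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$ and $u_t\in\mathbb R^p$. Put $d=m+p$. The noises are $w_t=\Xi_w\xi_t$ and $z_t=\Xi_z\xi_t$, where the $\xi_t$ are independent standard Gaussian vectors. The matrices $\Xi_w,\Xi_z$ are arbitrary, so the noises may be degenerate and correlated. The initial state is arbitrary and fixed; a random one that is independent of the noise is handled by conditioning. None of $A,B,C,\Xi_w,\Xi_z,x_0,n$ is known.

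The agent observes $y_t$, chooses $u_t$ and pays
\[
c_t=\|S_yy_t+S_uu_t\|^2,
\]
where $S=[S_y\ \ S_u]$ is known and is scaled so that $\|S\|\le1$. Every positive semidefinite quadratic form in $(y_t,u_t)$ has this form up to scale.

A \emph{stabilizing controller} is a finite-dimensional linear time-invariant controller, possibly with direct feedthrough, whose closed-loop state matrix is stable. Let $J_\star$ be the infimum of the steady-state expected cost over all stabilizing controllers, with no bound on their order, gain or memory. In the setting of \citet{lale} this is the usual optimal LQG cost. The regret is
\[
\reg(T)=\sum_{t=0}^{T-1}(c_t-J_\star).
\]

\begin{assumption}\label{as:min}
$(A,B)$ is stabilizable and $(A,C)$ is detectable.
\end{assumption}

This says exactly that a stabilizing controller exists, and it is all that the main theorem needs. The finite-time bound uses a quantitative version of open-loop stability. Let $D_0=\Xi_z$, and for $k\ge1$ let $G_k=CA^{k-1}B$ and $D_k=CA^{k-1}\Xi_w$.

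\begin{assumption}\label{as:stable}
$A$ is stable. The agent knows $\kappa\ge1$, $\rho\in(0,1)$ and $\gamma\in[1,\kappa/(1-\rho)]$ such that
\[
\|G_k\|,\ \|D_k\|,\ \|CA^kx_0\|\le\kappa\rho^k\ \text{ for all }k,\qquad
\sup_{|\zeta|=1}\Big\|S_y\sum_{k\ge0}D_k\zeta^k\Big\|\le\gamma .
\]
\end{assumption}
One may always take $\gamma=\kappa/(1-\rho)$. The assumption places no restriction on the zeros of the system.

\begin{example}\label{ex}
Let $\zeta$ be the unit delay, $y_t=(1-\zeta)^ku_{t-1}+\xi_t+\frac12\xi_{t-1}$ and $c_t=y_t^2$. A stabilizing controller produces $u=q(\zeta)\xi$ with $q\in H^2$, and its cost is $1+\|\frac12+(1-\zeta)^kq\|_{H^2}^2$. Every polynomial $q$ can be realized and $(1-\zeta)^k$ is outer, so $J_\star=1$. Suppose the excess cost is at most $\epsilon\le1/16$. On the arc $|\arg\zeta|\le16\pi\epsilon$ the constant $\frac12$ has $L^2$ norm $2\sqrt\epsilon$, so $(1-\zeta)^kq$ has norm at least $\sqrt\epsilon$ there. Hence the input variance is at least $\epsilon(16\pi\epsilon)^{-2k}$.
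\end{example}

For $\lambda>0$, the \emph{regularized problem} has the output and cost
\[
\tilde y_t=y_t+\sqrt\lambda\,\nu_t,\qquad
\tilde c_t=\|S_y\tilde y_t+S_uu_t\|^2+\lambda\|u_t\|^2,
\]
where the $\nu_t$ are fresh standard Gaussian vectors. Its optimal cost is denoted by $J_\lambda$. The agent simulates this problem by drawing $\nu_t$ itself.

\section{Adaptive Control via \Alg}\label{sec:alg}

\Alg{} is outlined in Algorithm~\ref{alg}. It works on the regularized problem in episodes of length about $\sqrt T/d$. It first learns the covariance of the uncontrolled output, then learns the input response, and finally applies the controller that is optimal for these estimates. Each learning phase halves an auxiliary scale $\mu_j$ from one stage to the next. This lets the probing signal grow in a direction only after that direction has been found to be cheap.

Given $T\ge2$, $\delta\in(0,1)$ and $\lambda\in(0,1/T]$, the parameters are
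\begin{equation}\label{eq:par}
\begin{gathered}
\Ups=\frac{\kappa dT}{(1-\rho)\lambda\delta},\qquad \ell=\log\Ups,\qquad
\tau=\Big\lceil\frac{10\ell}{1-\rho}\Big\rceil,\qquad N=\Big\lceil\frac{\sqrt T}{d}\Big\rceil,\qquad M=10^7d^2\tau,\\
L=2+\lceil\log_2N\rceil,\qquad g=5\gamma L,\qquad \mu_j=2^{-j}\Ups^8,\qquad j_\star=\lceil9\log_2\Ups\rceil .
\end{gathered}
\end{equation}
Note that $\Ups\ge8\kappa/(1-\rho)$, $\max\{\rho^\tau,e^{-\tau}\}\le\Ups^{-10}$, $j_\star\le14\ell$ and $\mu_{j_\star}\le\lambda$. We have not optimized the numerical constants.

\begin{algorithm}[t]
\caption{\Alg}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T,\delta,\lambda,\kappa,\rho,\gamma,S$. If $N\le2\tau$, apply zero input throughout.
\STATE Set $\hS_0=0$ and $\hG_0=0$.
\FOR{$j=0,\dots,j_\star-1$}
\STATE Run $M$ episodes with $\bu=0$ and compute $\hS_{j+1}$ by \eqref{eq:updS}.
\ENDFOR
\FOR{$j=0,\dots,j_\star-1$}
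\STATE Run $M$ episodes with $\bu=g\hat H_j^{-1/2}\eta$, $\eta\sim\mathcal N(0,I)$, and compute $\hG_{j+1}$ by \eqref{eq:updG}.
\ENDFOR
\STATE Use the controller \eqref{eq:ce} in all remaining episodes.
\STATE \textbf{Stopping rule:} if the next episode would end after time $T-N$, or a required inverse square root does not exist, apply zero input until time $T$.
\end{algorithmic}
\end{algorithm}

The policy \Sup{} of Section~\ref{sec:sup} combines \Alg{} with a search for a stabilizing controller. Our main result concerns this policy.

\begin{theorem}[Regret Upper Bound]\label{thm:main}
The policy \Sup{} is given only $S$. For every system that satisfies Assumption~\ref{as:min} and every initial state, almost surely,
\[
\reg(T)\le\sqrt T\log^5T\qquad\text{for all sufficiently large }T .
\]
\end{theorem}

It is derived from the following guarantee for \Alg.

\begin{theorem}[Finite-Time Bound]\label{thm:finite}
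Under Assumption~\ref{as:stable}, with probability at least $1-\delta$, all inputs of \Alg{} have norm at most $\Ups^3$ and
\begin{equation}\label{eq:finite}
\max_{t\le T}\ \sum_{s<t}(c_s-J_\lambda)\ \lesssim\
\frac{\gamma^2d^2}{1-\rho}\,\sqrt T\,\log^2T\,\log^2\!\Big(\frac{\kappa dT}{(1-\rho)\lambda\delta}\Big)+\frac{\kappa^2}{1-\rho}.
\end{equation}
Suppose in addition that $c_t=y_t^\top Qy_t+u_t^\top Ru_t$, that $w_t$ and $z_t$ are independent, and that $R\succeq rI$ and $\Cov(z_t)\succeq rI$ with $r>0$. Then, for $\lambda=r/T$, the same bound holds for $\reg(T)$.
\end{theorem}

\Alg{} uses only linear least squares and matrix factorizations of size polynomial in $T$ and $d$. In describing and analyzing its episodes we assume $N>2\tau$. Then $L\le N\le2\sqrt T/d\le\sqrt T$.

\subsection{The Truncated Model}

An episode consists of $\tau$ idle steps with zero input, followed by a \emph{window} of $N$ steps whose last $\tau$ inputs are zero. For $t\ge\tau$ the \emph{truncated model} is
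\[
\tilde y_t=f_t+\sum_{k=1}^{\tau}G_ku_{t-k},\qquad f_t=\sum_{k=0}^{\tau}D_k\xi_{t-k}+\sqrt\lambda\,\nu_t .
\]

\begin{lemma}[Truncation]\label{lem:tv}
Modify \Alg{} so that it applies zero input from the first time at which it would choose $\|u_t\|>\Ups^3$. The joint laws of the probes $\eta$ and of $(\tilde y_t)_{\tau\le t<T}$ under the true system and under the truncated model then differ by at most $\Ups^{-5}$ in total variation.
\end{lemma}

Stack the $N$ regularized outputs of a window into $\by$, and its first $N-\tau$ inputs into $\bu$. In the truncated model,
\[
\by=\bff+\bG\bu,\qquad \bff\sim\mathcal N(0,\Sigma),
\]
and the vectors $\bff$ of different episodes are independent. Outside the windows, $\tilde y_t=f_t$.

A matrix whose blocks are indexed by times is \emph{causal} if its $(t,s)$ block vanishes for $s>t$, and \emph{strictly causal} if it also vanishes for $s=t$. The matrix $\bG$ lies in the space $\mathcal V_G$ of block Toeplitz matrices supported on $1\le t-s\le\tau$. The matrix $\Sigma$ lies in the space $\mathcal V_\Sigma$ of symmetric block Toeplitz matrices supported on $|t-s|\le\tau$. Both spaces have dimension at most $2d^2\tau$.

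Let $E\by+F\bu$ be the \emph{cost vector}, which stacks the $N$ vectors $S_y\tilde y_t+S_uu_t$ and the vector $\sqrt\lambda\,\bu$. The matrices $E,F$ are known, and the regularized cost of the window is $\|E\by+F\bu\|^2$. Put $\Gamma=E\bG+F$. The norm of a convolution matrix is at most the supremum of its transfer function on the unit circle. Hence
\begin{equation}\label{eq:basic}
\lambda I\preceq\Sigma\preceq\Ups^2I,\qquad \lambda I\preceq\Gamma^\top\Gamma\preceq\Ups^2I,\qquad
\|\bG\|\le\frac{\kappa}{1-\rho},\qquad \|E\Sigma^{1/2}\|\le3\gamma .
\end{equation}
The last bound comes from $\gamma+\kappa\rho^\tau/(1-\rho)+\sqrt\lambda\le3\gamma$. The lower bound on $\Gamma^\top\Gamma$ remains true when $\bG$ is replaced by any estimate. The optimal cost of a window is
\begin{equation}\label{eq:V}
V=\min_{K\text{ causal}}\|(E+\Gamma K)\Sigma^{1/2}\|_F^2 .
\end{equation}

\subsection{System Identification}

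In stage $j$ of the first phase, put $P_j=\hS_j+\mu_jI$. From the outputs $\by_1,\dots,\by_M$ of this stage, compute
\begin{equation}\label{eq:updS}
\hS_{j+1}=\argmin_{X\in\mathcal V_\Sigma}\Big\|P_j^{-1/2}\Big(X-\frac1M\sum_i\by_i\by_i^\top\Big)P_j^{-1/2}\Big\|_F .
\end{equation}
Let $\hS=\hS_{j_\star}$. In stage $j$ of the second phase, put $\hat\Gamma_j=E\hG_j+F$ and $\hat H_j=\hat\Gamma_j^\top\hat\Gamma_j+\mu_jI$. Apply the inputs $\bu_i=g\hat H_j^{-1/2}\eta_i$ with independent standard Gaussian $\eta_i$, form $e_i=\hS^{-1/2}(\by_i-\hG_j\bu_i)$, and compute
\begin{equation}\label{eq:updG}
\hG_{j+1}=\hG_j+\argmin_{X\in\mathcal V_G}\Big\|g\,\hS^{-1/2}X\hat H_j^{-1/2}-\frac1M\sum_ie_i\eta_i^\top\Big\|_F .
\end{equation}
Finally let $\hG=\hG_{j_\star}$, $\hat\Gamma=E\hG+F$ and $\hat H=\hat\Gamma^\top\hat\Gamma$.

\begin{theorem}[Identification in Relative Error]\label{thm:id}
In the truncated model, the following holds with probability at least $1-4j_\star e^{-\tau}$. All required inverse square roots exist, and the windows of each learning stage have total cost $\lesssim g^2dNM$. If both phases are completed, then
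\begin{equation}\label{eq:rel}
\|\hS^{-1/2}(\Sigma-\hS)\hS^{-1/2}\|_F\le\frac1{10},\qquad
g\,\|\hS^{-1/2}(\bG-\hG)\hat H^{-1/2}\|_F\le\frac1{10}.
\end{equation}
\end{theorem}

The second error measures outputs in units of the noise and inputs in units of their cost. Lemma~\ref{lem:tv} and Theorem~\ref{thm:id} are proved in Appendix~\ref{app:id}.

\subsection{Adaptive Control}\label{sec:sup}

Let $\hat K$ solve \eqref{eq:V} with $(\hat\Gamma,\hS)$ in place of $(\Gamma,\Sigma)$. In each remaining window \Alg{} applies
\begin{equation}\label{eq:ce}
\bu=\hat K(\by-\hG\bu).
\end{equation}
This can be evaluated step by step, because $\hat K$ is causal and $\hG$ is strictly causal.

We now describe \Sup. Fix a list $(A_i,B_i,C_i)_{i\ge1}$ of all strictly proper controllers with rational entries, of all orders. Candidate $i$ is connected to the system by
\begin{equation}\label{eq:aug}
u_t=C_is_t+v_t,\qquad s_{t+1}=A_is_t+B_iy_t+v_t' .
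\end{equation}
This gives an \emph{augmented system} of the form \eqref{eq:sys}, with state $(x,s)$, input $(v,v')$ and output $(y,s)$. The cost $c_t$ is a known convex quadratic form in this input and output. We divide its matrix $S$ by $1+\|C_i\|$ to keep the normalization.

\Sup{} runs in rounds. If round $k\ge1$ begins at time $t_k$, let
\[
\beta_k=\max_{t<t_k}e^{-\sqrt{t_k-t}}\big(\|y_t\|+\|u_t\|\big),\qquad\beta_1=0 .
\]
Let $T_k$ be the least integer with $T_k\ge2T_{k-1}$ and $\log^2T_k\ge\beta_k$, where $T_0=8$. With $T=T_k$, $h=\lceil T^{1/6}\rceil$ and $b_i=\log^{i+2}T$, the round has two parts.
\begin{enumerate}
\item \emph{Search.} Test the candidates $i=1,2,\dots$ in order. A test starts from $s=0$ and runs \eqref{eq:aug} for $h^2+1$ steps with independent standard Gaussian $(v_t,v_t')$. If $\|(y_t,s_t)\|>b_i$ at some step, apply $u_t=0$ and start the next test at time $t+1$. Accept the first candidate that completes its test. If none is accepted within $T$ steps, end the round.
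\item \emph{Control.} Run \Alg{} for $T$ steps on the augmented system of the accepted candidate, with
\begin{equation}\label{eq:univ}
\kappa=T^{1/8},\qquad \gamma=\frac1{1-\rho}=\log\log T,\qquad \lambda=T^{-\log\log T},\qquad \delta=\frac1T .
\end{equation}
\end{enumerate}

\section{Regret Analysis of \Alg}

By Theorem~\ref{thm:id}, learning costs $\tilde{\OO}(\sqrt T)$. There are at most $d\sqrt T$ control windows, so it suffices to lose a polylogarithmic amount in each of them. The first loss comes from using estimates.

\begin{lemma}[Certainty Equivalence]\label{lem:ce}
Fix estimates that satisfy \eqref{eq:rel}, and apply \eqref{eq:ce} in the truncated model. The cost vector is then a centered Gaussian vector whose covariance has rank at most $mN$, norm at most $2g^2$ and trace at most $V+g^2$. The input is centered and $\Cov(\bu)\preceq2g^2\lambda^{-1}I$.
\end{lemma}

The second loss comes from discarding all past observations at the start of each window and switching the input off before its end. The optimal closed loop may have a memory much longer than $N$, so a mixing argument does not apply. We use instead that a restart changes the cost and the noise covariance by matrices of low rank.

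\begin{lemma}[Price of a Restart]\label{lem:restart}
$V-NJ_\lambda\lesssim g^2d\tau\ell$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:ce} and~\ref{app:restart}, and Appendix~\ref{app:reg} combines them into Theorem~\ref{thm:finite}. Since $\lambda$ enters \eqref{eq:finite} only through its logarithm, it can be taken smaller than every power of $1/T$. The next lemma shows that the regularization is then harmless.

\begin{lemma}[Price of Regularization]\label{lem:lambda}
If $A$ is stable, there is $\alpha>0$, depending on the system and the cost, such that $0\le J_\lambda-J_\star=\OO(\lambda^\alpha)$ as $\lambda\to0$.
\end{lemma}

In particular, under Assumption~\ref{as:stable}, \Alg{} with $\lambda=T^{-\log\log T}$ has regret $\tilde{\OO}(\sqrt T)$ with high probability for every cost and noise covariance. Appendix~\ref{app:univ} proves the lemma and Theorem~\ref{thm:main}.

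The exponent $1/2$ cannot be lowered. The realized cost fluctuates by order $\sqrt T$ even when $B=0$. The worst-case expected regret is also at least of that order \citep{sf}, including when $R=0$ \citep[Theorem~5]{vignola}. The dependence on the input weight cannot be removed either.

\begin{theorem}[Dependence on the Input Weight]\label{thm:lower}
Consider $x_{t+1}=\frac12x_t+bu_t+w_t$ and $y_t=x_t+z_t$, with $x_0=0$, independent standard Gaussian noises and $c_t=y_t^2+ru_t^2$. Let $T$ exceed an absolute constant and let $0\le r\le T^{-40T}$. For every policy there is $b\in(0,1]$ such that $\reg(T)\ge T/15$ with probability at least $1/2$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. All these systems satisfy Assumption~\ref{as:stable} with $(\kappa,\rho,\gamma)=(2,\frac12,4)$. Taking $\log(1/r)=40T\log T$ shows that the power $2$ of $\log(1/r)$ in Theorem~\ref{thm:finite} cannot be reduced below $1/2$. Taking $r=0$ shows that the time after which Theorem~\ref{thm:main} applies must depend on the system.

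\section{Related Works}

For fully observed systems with $R\succ0$, the $\sqrt T$ rate goes back to \citet{ays}, and \citet{sf} show that it is optimal. \citet{zs} give lower bounds that cover a class of partially observed systems. Under partial observation, \citet{lale-etc} obtain $T^{2/3}$ regret by exploring and then committing, which is also the outline of \Alg. Besides the works in Table~\ref{tab}, \citet{ssh} obtain $\sqrt T$ regret for strongly convex costs, and \citet{lale-log} obtain polylogarithmic regret under an additional excitation condition. \citet[Remark~3]{liu} shows that a cost on unobserved states can force linear regret, so our restriction to costs on $(y,u)$ cannot simply be dropped.

Singular costs have a long history through the self-tuning regulator \citep{aw}. For minimum phase ARX systems, logarithmic or polylogarithmic regret is known, with the noise fluctuation removed from the definition \citep{lw,singh}. The closest recent work is that of \citet{vignola}. They allow $R\succeq0$ and prove $\OO(\log^2T)$ expected regret under an identifiability condition. They assume an observed state, $Q\succ0$ and a given stabilizer, and in their setting a stabilizing optimal controller exists. These rates are faster than ours on their subclasses. To our knowledge, no earlier $\sqrt T$ bound covers general singular problems.

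Several of our tools are borrowed. Acting on the uncontrolled output is the Youla parametrization, used for online control by \citet{ssh}. Solving \eqref{eq:V} by triangular factorization is the classical Wiener--Hopf method \citep{hsk}, and the logarithmic bound on triangular truncation is due to \citet{kp}. \citet{mania} prove that certainty equivalence has quadratic sensitivity in regular problems; Lemma~\ref{lem:ce} is a relative-error form of that principle. The update \eqref{eq:updS} combines the reweighted least squares of \citet{anderson} with recursive preconditioning as in \citet{kamath}. Shaping a probe by its control cost is a theme of application-oriented experiment design \citep{hj}. Searching a dense list of controllers is the idea of \citet{mart}. Threshold supervision and semialgebraic arguments also appear in \citet{liu}.

\section{Conclusion}

One policy achieves $\tilde{\OO}(\sqrt T)$ regret for any convex quadratic cost on the output and input, on every linear Gaussian system that can be stabilized. The reason is that both learning and restarting can be carried out at a price that is polylogarithmic in the condition numbers of the problem.

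We have not determined the best power of $\log(1/r)$, which lies between $1/2$ and $2$. We also do not know whether every fixed singular problem admits $\OO(\sqrt T)$ expected regret without logarithmic factors. Finally, the inputs can be very large in directions that the cost does not penalize. Example~\ref{ex} shows that this is true of nearly optimal controllers even when the system is known.

\newpage
\appendix
\begin{center}{\huge Appendix}\end{center}

Appendix~\ref{app:id} treats truncation and identification. Appendices~\ref{app:ce} and~\ref{app:restart} study one control window. Appendices~\ref{app:reg} and~\ref{app:univ} prove the two upper bounds, and Appendix~\ref{app:lower} proves the lower bound. The technical lemmas and the cited results are collected in Appendix~\ref{app:tech}.

\section{Truncation and System Identification}\label{app:id}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
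Condition on all the $\xi_t$ and all the probes. In both models, $\tilde y_t$ given $\tilde y_\tau,\dots,\tilde y_{t-1}$ is Gaussian with covariance $\lambda I$. The two conditional means differ by
\[
r_t=CA^tx_0+\sum_{k=\tau+1}^{t}\big(G_ku_{t-k}+D_k\xi_{t-k}\big).
\]
The inputs have norm at most $\Ups^3$, so
\[
(\mathbb E\|r_t\|^2)^{1/2}\le(1+\Ups^3+\sqrt m)\,\frac{\kappa\rho^\tau}{1-\rho}\le3\Ups^{-6}.
\]
By the chain rule, the Kullback--Leibler divergence is at most $9T\Ups^{-12}/(2\lambda)\le\Ups^{-10}$. Pinsker's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Put $\theta=1/320$. Each stage uses fresh episodes, so Lemma~\ref{lem:proj} applies conditionally on the earlier stages and fails with probability at most $e^{-\tau}$. We repeatedly use that $0\prec P\preceq aP'$ implies $\|P'^{-1/2}X\|_F\le\sqrt a\,\|P^{-1/2}X\|_F$.

\emph{First phase.} Let $\Sigma_j=\Sigma+\mu_jI$. We show by induction that
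\begin{equation}\label{eq:invS}
\tfrac12\Sigma_j\preceq P_j\preceq2\Sigma_j .
\end{equation}
This holds for $j=0$ because $\|\Sigma\|\le\mu_0$. Given \eqref{eq:invS}, the vectors $P_j^{-1/2}\by_i$ have covariance at most $2I$. The update \eqref{eq:updS} projects their sample covariance onto the space $P_j^{-1/2}\mathcal V_\Sigma P_j^{-1/2}$, which contains their true covariance. Lemma~\ref{lem:proj} gives $\|P_j^{-1/2}(\hS_{j+1}-\Sigma)P_j^{-1/2}\|_F\le2\theta$. Since $P_j\preceq4\Sigma_{j+1}$,
\[
\|\Sigma_{j+1}^{-1/2}(\hS_{j+1}-\Sigma)\Sigma_{j+1}^{-1/2}\|_F\le8\theta .
\]
This implies \eqref{eq:invS} for $j+1$. At the end $\Sigma_{j_\star}\preceq2\Sigma$, so $\|\Sigma^{-1/2}(\hS-\Sigma)\Sigma^{-1/2}\|_F\le16\theta=1/20$. Hence $\frac12\Sigma\preceq\hS\preceq2\Sigma$, and the first inequality in \eqref{eq:rel} follows. By \eqref{eq:basic} we also have $\|E\hS^{1/2}\|\le5\gamma\le g$.

\emph{Second phase.} Let $\Delta_j=\hS^{-1/2}(\bG-\hG_j)\hat H_j^{-1/2}$. We show by induction that $g\|\Delta_j\|_F\le1/8$. For $j=0$, use $g^2\le25\gamma^2T$ and $\Ups\ge8$ to get
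\[
g^2\|\Delta_0\|_F^2\le\frac{2g^2dN\kappa^2}{\lambda(1-\rho)^2\mu_0}\le50\Ups^{-4}\le\frac1{64}.
\]
In stage $j$ we have $e_i=g\Delta_j\eta_i+\hS^{-1/2}\bff_i$. Thus $\mathbb E[e_i\eta_i^\top]=g\Delta_j$ and $\Cov(e_i)\preceq4I$. The matrix $g\Delta_j$ lies in $\hS^{-1/2}\mathcal V_G\hat H_j^{-1/2}$, so Lemma~\ref{lem:proj} gives
\begin{equation}\label{eq:stepG}
g\,\|\hS^{-1/2}(\bG-\hG_{j+1})\hat H_j^{-1/2}\|_F\le2\theta .
\end{equation}
Since $\|E\hS^{1/2}\|\le g$, it follows that $\|(\hat\Gamma_{j+1}-\hat\Gamma_j)\hat H_j^{-1/2}\|\le\frac18+2\theta\le\frac14$. For every vector $\bu$, therefore,
\[
\|\hat H_j^{1/2}\bu\|\le\|(\hat\Gamma_{j+1}\bu,\sqrt{\mu_j}\,\bu)\|+\tfrac14\|\hat H_j^{1/2}\bu\|
\le\sqrt2\,\|\hat H_{j+1}^{1/2}\bu\|+\tfrac14\|\hat H_j^{1/2}\bu\| .
\]
So $\hat H_j\preceq4\hat H_{j+1}$, and \eqref{eq:stepG} gives $g\|\Delta_{j+1}\|_F\le4\theta\le1/8$. At the end $\hat H_{j_\star}\preceq2\hat H$, because $\hat H\succeq\lambda I$. Since $4\sqrt2\,\theta\le1/10$, the second inequality in \eqref{eq:rel} follows.

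\emph{Cost.} The cost vector is $E\bff$ in the first phase and $E\bff+g\Gamma\hat H_j^{-1/2}\eta$ in the second. By the induction hypothesis,
\[
\|\Gamma\hat H_j^{-1/2}\|\le\|\hat\Gamma_j\hat H_j^{-1/2}\|+g\|\Delta_j\|\le\tfrac98 .
\]
Given the earlier stages, the cost vectors of a stage are thus independent centered Gaussian vectors, with covariance of norm at most $3g^2$ and rank at most $dN$. By \eqref{eq:norm}, their total cost is at most $3g^2(2dNM+3\tau)$ except with probability $e^{-\tau}$. This also covers a stage that is cut short by the horizon. A union bound over the $2j_\star$ stages finishes the proof.
\end{proof}

\section{Certainty Equivalence, Proof of Lemma~\ref{lem:ce}}\label{app:ce}

Let $\mathcal T(X)$ be the causal part of $X$. The map $\mathcal T$ is an orthogonal projection for the Frobenius inner product.

\begin{lemma}\label{lem:wh}
Consider problem \eqref{eq:V} for any $E,\Gamma,\Sigma$ with $\Sigma\succ0$, $H=\Gamma^\top\Gamma\succ0$ and $\|E\Sigma^{1/2}\|\le g/L$. Write $\Sigma=\Phi\Phi^\top$ and $H=\Lambda^\top\Lambda$ with $\Phi,\Lambda$ lower triangular, and put
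\[
U=\Gamma\Lambda^{-1},\qquad Z=E\Phi,\qquad \bar K=\mathcal T(U^\top Z),\qquad Z_0=Z-U\bar K .
\]
Then $U^\top U=I$, $\mathcal T(U^\top Z_0)=0$ and $\|\bar K\|,\|Z_0\|\le g$. The unique minimizer is $K=-\Lambda^{-1}\bar K\Phi^{-1}$, and
\begin{equation}\label{eq:dom}
K\Sigma K^\top\preceq g^2H^{-1},\qquad K^\top HK\preceq g^2\Sigma^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
The objective equals $\|Z+U\Lambda K\Phi\|_F^2$. The matrix $U$ is an isometry, and $K\mapsto\Lambda K\Phi$ is a bijection of the causal matrices. This gives the minimizer and the orthogonality relation. Lemma~\ref{lem:tri} gives $\|\bar K\|\le(L-1)\|Z\|$, so $\|Z_0\|\le L\|Z\|\le g$. Finally, $K\Sigma K^\top=\Lambda^{-1}\bar K\bar K^\top\Lambda^{-\top}$ and $K^\top HK=\Phi^{-\top}\bar K^\top\bar K\Phi^{-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ce}]
By \eqref{eq:rel} we have $\hS\preceq2\Sigma$, so $\|E\hS^{1/2}\|\le5\gamma=g/L$. Apply Lemma~\ref{lem:wh} to the \emph{estimated} data $(E,\hat\Gamma,\hS)$ and keep its notation. Put
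\[
\Delta=\Phi^{-1}(\bG-\hG)\Lambda^{-1},\qquad W_0=\Phi^{-1}\Sigma\Phi^{-\top}.
\]
Triangular and symmetric square roots differ by orthogonal factors. Hence \eqref{eq:rel} reads $\|W_0-I\|_F\le1/10$ and $g\|\Delta\|_F\le1/10$.

For any policy, define $\varepsilon=\Phi^{-1}(\by-\hG\bu)$ and $v=\Lambda\bu+\bar K\varepsilon$. The controller \eqref{eq:ce} is the policy $v=0$. Substitution gives
\[
E\by+F\bu=Z_0\varepsilon+Uv,\qquad \varepsilon=\Phi^{-1}\bff+\Delta(v-\bar K\varepsilon).
\]
The matrix $\Delta\bar K$ is strictly causal and has Frobenius norm at most $1/10$. So $\Psi=(I+\Delta\bar K)^{-1}$ is causal with a causal inverse, $\|\Psi\|\le10/9$ and $\|\Psi-I\|_F\le1/9$. With $\varepsilon_0=\Psi\Phi^{-1}\bff$ and $X=Z_0\Psi\Delta$, we obtain
\[
E\by+F\bu=Z_0\varepsilon_0+(U+X)v,\qquad \|X\|_F\le\tfrac19 .
\]
The covariance $W=\Psi W_0\Psi^\top$ of $\varepsilon_0$ satisfies
\[
W-I=\Psi(W_0-I)\Psi^\top+(\Psi-I)\Psi^\top+(\Psi-I)^\top .
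\]
Thus $\|W-I\|_F\le29/81\le0.4$, and $0.6I\preceq W\preceq1.4I$.

For $v=0$ the cost vector is $Z_0\varepsilon_0$ and the input is $-\Lambda^{-1}\bar K\varepsilon_0$. This proves every claim except the bound on the trace.

Now take the policy $\bu=K\bff$ that attains $V$. Its $v$ is a causal linear function of $\bff$, hence $v=Y\varepsilon_0$ for some causal $Y$. Therefore
\[
V-\mathbb E\|Z_0\varepsilon_0\|^2=2\Tr\big(Z_0^\top(U+X)YW\big)+\|(U+X)YW^{1/2}\|_F^2 .
\]
Since $\mathcal T(U^\top Z_0)=0$, we have $\Tr(Z_0^\top UY)=0$. It follows that
\[
\big|\Tr\big(Z_0^\top(U+X)YW\big)\big|\le g\big(\|W-I\|_F+\|X\|_F\|W\|\big)\|Y\|_F\le0.6\,g\|Y\|_F .
\]
The quadratic term is at least $(8/9)^2\cdot0.6\,\|Y\|_F^2\ge0.4\|Y\|_F^2$. So
\[
V-\mathbb E\|Z_0\varepsilon_0\|^2\ge-1.2\,g\|Y\|_F+0.4\|Y\|_F^2\ge-g^2. \qedhere
\]
\end{proof}

\section{The Price of a Restart, Proof of Lemma~\ref{lem:restart}}\label{app:restart}

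Write $\Sigma=\Sigma^{(0)}+\Sigma^{(1)}$, where $\Sigma^{(1)}$ is the contribution of the $\xi_t$ that precede the window. These affect only its first $\tau$ outputs, so $\Sigma^{(1)}$ has rank at most $m\tau$. Also $\Sigma^{(0)}\succeq\lambda I$.

Let $\Pi$ be the coordinate projection onto the part of the cost vector that belongs to the last $\tau$ steps. Then $\Pi F=0$, and $\Pi E$ has rank at most $m\tau$. For $a\in[0,1]$ put
\[
\Pi_a=I-\Pi+a\Pi,\qquad \Sigma_a=\Sigma^{(0)}+a\Sigma^{(1)},\qquad H_a=\Gamma^\top\Pi_a\Gamma=H^{(0)}+aH^{(1)} .
\]
Here $H^{(0)}\succeq\lambda I$, and $H^{(1)}=\Gamma^\top\Pi\Gamma$ has rank at most $m\tau$. Define
\[
V(a)=\min_{K\text{ causal}}\|\Pi_a^{1/2}(E+\Gamma K)\Sigma_a^{1/2}\|_F^2 .
\]
Then $V(1)=V$, while $V(0)$ is the optimal cost of $N-\tau$ steps of the truncated model started from rest.

\emph{Step 1: from $V(0)$ to $V(1)$.} The objective is a polynomial in $a$ and a strongly convex quadratic in $K$. So the minimizer $K_a$ is smooth in $a$, and the envelope formula gives
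\[
V'(a)=\|\Pi(E+\Gamma K_a)\Sigma_a^{1/2}\|_F^2+\|\Pi_a^{1/2}(E+\Gamma K_a)(\Sigma^{(1)})^{1/2}\|_F^2 .
\]
Use $\|X+Y\|_F^2\le2\|X\|_F^2+2\|Y\|_F^2$ in both terms. The matrices $\Pi E\Sigma_a^{1/2}$ and $\Pi_a^{1/2}E(\Sigma^{(1)})^{1/2}$ have norm at most $3\gamma$ and rank at most $m\tau$. Lemma~\ref{lem:wh} applies to $(\Pi_a^{1/2}E,\Pi_a^{1/2}\Gamma,\Sigma_a)$, so \eqref{eq:dom} yields
\begin{align*}
V'(a)&\le36\gamma^2m\tau+2\Tr\big(H^{(1)}K_a\Sigma_aK_a^\top\big)+2\Tr\big(\Sigma^{(1)}K_a^\top H_aK_a\big)\\
&\le36\gamma^2m\tau+2g^2\Tr\big(H_a^{-1}H^{(1)}\big)+2g^2\Tr\big(\Sigma_a^{-1}\Sigma^{(1)}\big)\\
&=36\gamma^2m\tau+2g^2\frac{d}{da}\big(\log\det H_a+\log\det\Sigma_a\big).
\end{align*}
By the rank bounds and \eqref{eq:basic}, each log-determinant increases by at most $m\tau\log(1+\Ups^2/\lambda)\le4m\tau\ell$ on $[0,1]$. Hence $V(1)-V(0)\lesssim g^2d\tau\ell$.

\emph{Step 2: $V(0)\le NJ_\lambda+1$.} Let $V^\circ$ be defined like $V(0)$, but with the untruncated responses $G_k,D_k$. A stabilizing controller of the regularized problem, started from rest, makes the input a causal linear function of the uncontrolled output. Its closed-loop state covariance never exceeds the stationary one, so its expected cost at each step is at most its steady-state cost. Thus $V^\circ\le NJ_\lambda$. The zero controller shows that
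\begin{equation}\label{eq:Jbound}
J_\star\le m\gamma^2,\qquad J_\lambda\le2m\gamma^2 .
\end{equation}
The minimizer $K^\circ$ for $V^\circ$ satisfies $\lambda^2\|K^\circ\|_F^2\le V^\circ$, and therefore $\|K^\circ\|_F\le\Ups$.

We use $K^\circ$ in the truncated problem. In either problem its cost is $\|X\|_F^2$ with $X=\Pi_0(E+\Gamma K^\circ)\mathbf D$, where $\mathbf D$ maps the noises $(\xi,\nu)$ of the window to the uncontrolled output. The matrices $\Gamma$ and $\mathbf D$ have norm at most $\Ups$, and truncation changes each by at most $\kappa\rho^\tau/(1-\rho)\le\Ups^{-9}$. So the two matrices $X$ have norm at most $2\Ups^3$, have rank at most $mN\le\Ups$, and differ by at most $3\Ups^{-7}$ in norm. The two costs then differ by at most
\[
\sqrt{2\Ups}\cdot3\Ups^{-7}\cdot4\Ups^{7/2}\le17\Ups^{-3}\le1 .
\]
The two steps together prove the lemma. \qed

\section{Regret Analysis, Proof of Theorem~\ref{thm:finite}}\label{app:reg}

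Put $\mathcal R=g^2d^2\tau\ell\sqrt T$. Up to an absolute constant, $\mathcal R$ is at most the first term on the right of \eqref{eq:finite}.

If the first $t$ inputs are zero, then \eqref{eq:norm} gives, except with probability $e^{-\tau}$,
\begin{equation}\label{eq:zero}
\sum_{s<t}c_s\le\frac{2\kappa^2}{1-\rho}+2\gamma^2(2mt+3\tau).
\end{equation}
If $N\le2\tau$, then $T\le2d\tau\sqrt T$, and \eqref{eq:zero} with $t=T$ proves \eqref{eq:finite}. Assume from now on that $N>2\tau$. We first work in the truncated model and split the times $s\ge\tau$ into three groups.

\emph{Learning windows.} On the event of Theorem~\ref{thm:id}, their total cost is $\lesssim j_\star g^2dNM\lesssim\mathcal R$.

\emph{Steps outside windows.} The schedule fixes these times in advance, and there are at most $\tau T/N+3N\lesssim d\tau\sqrt T$ of them. As in \eqref{eq:basic}, the vector that stacks $S_yf_s$ over these times has covariance of norm at most $9\gamma^2$. By \eqref{eq:norm}, their cost is $\lesssim\mathcal R$ except with probability $e^{-\tau}$.

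\emph{Control windows.} Condition on estimates that satisfy \eqref{eq:rel}. The cost vectors are then independent. By Lemma~\ref{lem:ce} and \eqref{eq:norm}, except with probability $Te^{-\tau}$, the first $k$ control windows cost at most
\[
k(V+g^2)+4g^2\big(\sqrt{mT\tau}+\tau\big)
\]
simultaneously for all $k$. If $k$ of them begin before time $t$, then $kN\le t+N$ and $k\le d\sqrt T$. By Lemma~\ref{lem:restart} and \eqref{eq:Jbound}, their cost exceeds $tJ_\lambda$ by $\lesssim\mathcal R$.

Stage costs are nonnegative, so the three bounds give
\begin{equation}\label{eq:tilde}
\sum_{\tau\le s<t}\tilde c_s-tJ_\lambda\lesssim\mathcal R\qquad\text{for all }t\le T .
\end{equation}

\emph{Return to the true system.} Given the earlier episodes, each probing input is centered with covariance at most $g^2\lambda^{-1}I$. When \eqref{eq:rel} holds, each control input is centered with covariance at most $2g^2\lambda^{-1}I$. By Markov's inequality, the additional probability that some input has norm above $\Ups^3$ is at most
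\[
\frac{2Tpg^2}{\lambda\Ups^6}\le50\Ups^{-4}\le\frac\delta{10}.
\]
Consider the event that no chosen input exceeds $\Ups^3$ in norm and \eqref{eq:tilde} holds. It is determined by the probes and $(\tilde y_s)_{\tau\le s<T}$, and the modification in Lemma~\ref{lem:tv} does not affect it. Its probability therefore changes by at most $\Ups^{-5}$ when we pass to the true system.

\emph{Return to the true cost.} We have
\[
c_s\le(1+T^{-1/2})\,\tilde c_s+(1+\sqrt T)\,\lambda\|\nu_s\|^2 .
\]
By \eqref{eq:norm} and $\lambda\le1/T$, we have $\lambda\sum_{s<T}\|\nu_s\|^2\le2m+3$ except with probability $e^{-\tau}$. Also $\sqrt TJ_\lambda\lesssim\mathcal R$. Together with \eqref{eq:tilde}, and with \eqref{eq:zero} for $t=\tau$, this proves \eqref{eq:finite}. The total failure probability is at most
\[
(4j_\star+T+3)\Ups^{-10}+\delta/10+\Ups^{-5}\le\delta .
\]

\emph{The regular case.} Under the additional hypotheses, regularization multiplies the cost weights and the noise covariance by at most $1+\lambda/r$ each, in the semidefinite order. The steady-state cost of a fixed controller is linear and monotone in each of them. So $J_\lambda\le(1+\lambda/r)^2J_\star$. For $\lambda=r/T$, \eqref{eq:Jbound} gives $T(J_\lambda-J_\star)\le3m\gamma^2$, which is absorbed in \eqref{eq:finite}. \qed

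\section{General Systems, Proof of Theorem~\ref{thm:main}}\label{app:univ}

\begin{proof}[Proof of Lemma~\ref{lem:lambda}]
The regularized cost of a fixed stabilizing controller is a polynomial in $\lambda$ with nonnegative coefficients, whose constant term is the original cost. Hence $J_\lambda\ge J_\star$, and $J_\lambda\to J_\star$ as $\lambda\to0$. By Theorem~\ref{thm:cited}(a), for $\lambda>0$ the infimum may be restricted to controllers of order $n$. For these, stability and steady-state cost are described by Lyapunov inequalities and equations that are polynomial in $\lambda$ and the entries of the controller. By Theorem~\ref{thm:cited}(b), the function $\lambda\mapsto J_\lambda-J_\star$ is semialgebraic and is $\OO(\lambda^\alpha)$ for some $\alpha>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Assumption~\ref{as:min}, some strictly proper observer-based controller is stabilizing. Stability is an open condition, so the list contains a stabilizing candidate. Let $i_\star$ be the first one. The constants below are deterministic, and depend only on the system and the first $i_\star$ candidates. Round $k$ lasts between $T_k$ and $2T_k$ steps and ends by time $4T_k$, and $T_k\ge2^k$. Within a round we write $T=T_k$.

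\emph{Step 1: candidates $i<i_\star$ are rejected.} The augmented system of candidate $i$ is obtained from $(\mathrm{diag}(A,0),\mathrm{diag}(B,I),\mathrm{diag}(C,I))$ by static output feedback. It is therefore stabilizable and detectable. Its state matrix is not stable, so the state matrix $\mathcal A$ of a minimal realization has an eigenvalue of modulus at least one.

Let $n'$ be the order of this realization and let $\mathcal H_1,\mathcal H_2,\dots$ be its Markov parameters. The block Hankel matrix of $\mathcal H_{j+1},\dots,\mathcal H_{j+2n'-1}$ is the product of the observability matrix, $\mathcal A^j$ and the controllability matrix. Since $\|\mathcal A^j\|\ge1$, its norm is bounded below uniformly in $j$. Hence $\sum_{j\le h}\|\mathcal H_j\|_F^2\ge ch$ for some $c>0$ and all large $h$.

Imagine that the test is never interrupted. Given the past, the output $(y,s)$ that occurs $h$ steps later is Gaussian, and one of its coordinates has variance at least a constant times $h$. Its norm is thus at most $b_i$ with conditional probability $\OO(b_i/\sqrt h)$, which is at most $1/2$ for large $T$. Applying this $h$ times, the candidate is accepted with probability at most $2^{-h}$, whatever the initial state. By the Borel--Cantelli lemma, almost surely only finitely many rounds accept a candidate $i<i_\star$.

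\emph{Step 2: candidate $i_\star$ is accepted.} Almost surely, for all large $k$, the state $x_0$, the noises $\xi_t$ and the test inputs of candidates $i\le i_\star$ have norm at most $\log T$ up to time $4T$. Consider such a round. Choose $L_0$ with $A-L_0C$ stable, and write
\begin{equation}\label{eq:obs}
x_{t+1}=(A-L_0C)x_t+L_0y_t+Bu_t+w_t-L_0z_t .
\end{equation}
The series $\sum_j\|(A-L_0C)^j\|e^{\sqrt{j+1}}$ converges, so $\|x_{t_k}\|=\OO(\beta_k+\log T)=\OO(b_0)$.

Suppose the test of a candidate $i<i_\star$ starts from a state of norm $\OO(b_{i-1})$. Before the time of its rejection, $\|y_t\|+\|u_t\|=\OO(b_i)$. By \eqref{eq:obs} the state is $\OO(b_i)$ up to and including that time, and by \eqref{eq:sys} also one step later. By induction, candidate $i_\star$ starts from a state of norm $\OO(b_{i_\star-1})$. Its closed loop is stable, so the augmented state and output remain $\OO(b_{i_\star-1})$. This is less than $b_{i_\star}$ for large $T$, so the candidate is accepted. The search takes $\OO(T^{1/3})$ steps and costs $\OO(T^{1/3}b_{i_\star}^2)=\OO(\sqrt T)$.

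\emph{Step 3: regret within a round.} Augmentation does not increase the optimal cost. Indeed, given a stabilizing controller with output $u_t^\circ$, take $v_t=u_t^\circ-C_is_t$ and $v_t'=-A_is_t-B_iy_t$. Then $u_t=u_t^\circ$ and $s_{t+1}=0$, so this stabilizes the augmented system at the same cost.

The augmented system of $i_\star$ is fixed and stable, and the control part starts from a state of norm $\OO(b_{i_\star})$. For large $T$ it therefore satisfies Assumption~\ref{as:stable} with the parameters \eqref{eq:univ}. Whenever that assumption holds at the start of the control part, the conclusion of Theorem~\ref{thm:finite} fails with conditional probability at most $1/T_k\le2^{-k}$. Almost surely, then, it fails only finitely often.

With \eqref{eq:univ} we have $\ell=\OO(\log T\log\log T)$. By Lemma~\ref{lem:lambda}, applied to the augmented system, $T(J_\lambda-J_\star)\to0$. So almost surely, for all large $k$, the regret over every initial segment of round $k$ is at most
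\begin{equation}\label{eq:round}
\OO\big(\sqrt{T_k}\,\log^4T_k\,(\log\log T_k)^5\big).
\end{equation}

\emph{Step 4: the round lengths eventually double.} In the rounds just described, the inputs $(v,v')$ of the control part have norm at most $\Ups^3$, and the last $N$ of them vanish. Here $\log\Ups=\OO(\log T\log\log T)$, while $N$ is of order $\sqrt T$. By stability, $\|y_t\|+\|u_t\|=\OO(\log T)$ during the last $N/2$ steps. Earlier in the round this quantity is $\OO(\Ups^3)$, and its weight in $\beta_{k+1}$ is at most $e^{-\sqrt{N/2}}$. The weights of all previous rounds only decrease. Hence, for large $k$,
\[
\beta_{k+1}\le\max\{\beta_k,\OO(\log T_k)\}\le\log^2T_k,
\]
and $T_{k+1}=2T_k$.

A time $t$ in a late round $k$ therefore satisfies $t\ge T_{k-1}=T_k/2$. The finitely many exceptional rounds have finite total cost. Summing \eqref{eq:round} over the other rounds bounds $\reg(t)$ by a finite random constant plus $\OO(\sqrt t\log^4t\,(\log\log t)^5)$. This is at most $\sqrt t\log^5t$ for all large $t$.
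\end{proof}

\section{Lower Bound, Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\mathbb P_b$ be the law of the interaction when the input gain is $b$. The intervals $I_j=(T^{5j-2},T^{5j+2}]$, $1\le j\le4T$, are disjoint, and $|u_0|,\dots,|u_{T-1}|$ meet at most $T$ of them. So some $I_j$ is met with $\mathbb P_0$-probability at most $1/4$. Fix this $j$ and let $b=T^{-5j}$. Then $r\le b^2$, and the feedback $u_t=-y_t/(10b)$ shows that
\[
J_\star\le1.01\Big(1+\frac{1.01}{0.84}\Big)<2.23 .
\]

Let $f_t$ be the output under zero input. Its stationary variance is $7/3$. With probability $1-o(1)$, we have $\sum_{t<T}f_t^2\ge2.3T$ and $\max_{t<T}|f_t|\le T$.

Let $\sigma$ be the first time $t\le T-2$ with $|bu_t|>T^{-2}$, and let $\sigma=T-1$ if there is none. Define
\[
\mathcal E=\big\{\sigma\le T-2,\ |bu_\sigma|>T^2\big\}\ \cup\ \Big\{\sigma=T-1,\ \sum_{t<T}y_t^2\ge2.3T\Big\}.
\]
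By the choice of $j$, $\mathbb P_0(\mathcal E)\ge3/4-o(1)$. The event $\mathcal E$ depends only on the record $(y_t,u_t)_{t\le\sigma}$.

Condition on the process noise and on the randomness of the policy. For $t\le\sigma$, the conditional laws of $y_t$ under $\mathbb P_0$ and $\mathbb P_b$ are Gaussian with unit variance, and their means differ by at most $2T^{-2}$. The divergence between the laws of the stopped record is thus at most $2T^{-3}$. By Pinsker's inequality, $\mathbb P_b(\mathcal E)\ge3/4-o(1)$.

Under $\mathbb P_b$, the first part of $\mathcal E$ implies $|y_{\sigma+1}|\ge T^2-1-|f_{\sigma+1}|$. So with probability at least $3/4-o(1)$ the total cost is at least $2.3T$, and the regret is at least $0.07T\ge T/15$. The $o(1)$ terms do not depend on the policy. \qed

\section{Technical Lemmas and Theorems}\label{app:tech}

\begin{lemma}[Gaussian quadratic forms; cf.\ \citealp{lm}]\label{lem:chaos}
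If $\xi$ is standard Gaussian, $X$ is symmetric and $x>0$, then
\[
\mathbb P\big(\xi^\top X\xi-\Tr X>2\|X\|_F\sqrt x+2\|X\|x\big)\le e^{-x}.
\]
\end{lemma}

This is the Chernoff bound after diagonalizing $X$, using $\log\mathbb Ee^{s(\xi_1^2-1)}\le s^2/(1-2|s|)$ for $|s|<1/2$. In particular, let $\chi$ be a centered Gaussian vector whose covariance has rank at most $k$ and norm at most $\sigma^2$. With probability at least $1-e^{-\tau}$,
\begin{equation}\label{eq:norm}
\|\chi\|^2\le\mathbb E\|\chi\|^2+2\sigma^2\big(\sqrt{k\tau}+\tau\big)\le\sigma^2(2k+3\tau).
\end{equation}

\begin{lemma}[Projected sample covariance]\label{lem:proj}
Let $(a_i,b_i)$, $1\le i\le M=10^7d^2\tau$, be independent copies of a centered jointly Gaussian pair with $\Cov(a)\preceq\alpha^2I$ and $\Cov(b)\preceq\beta^2I$. Let $\mathcal P$ be the orthogonal projection onto a fixed space of matrices of dimension at most $2d^2\tau$. With probability at least $1-e^{-\tau}$,
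\[
\Big\|\mathcal P\Big(\frac1M\sum_ia_ib_i^\top-\mathbb E[ab^\top]\Big)\Big\|_F\le\frac{\alpha\beta}{320}.
\]
\end{lemma}

\begin{proof}
Write $a=R_a\xi$ and $b=R_b\xi$ with $\xi$ standard Gaussian. If $\|X\|_F=1$, then $\|R_a^\top XR_b\|_F\le\alpha\beta$. By Lemma~\ref{lem:chaos}, the average $\frac1M\sum_ia_i^\top Xb_i$ exceeds its mean by more than $2\alpha\beta(\sqrt{x/M}+x/M)$ with probability at most $e^{-x}$. Take $x=4d^2\tau$ and a union bound over a $\frac12$-net of the unit sphere of the space, which has at most $5^{2d^2\tau}$ points. The failure probability is at most $e^{-\tau}$. The norm in the statement is at most twice the maximum over the net, and $4(\sqrt{x/M}+x/M)\le1/320$.
\end{proof}

\begin{lemma}[Triangular truncation; \citealp{kp}]\label{lem:tri}
If the blocks of $X$ are indexed by times in $\{1,\dots,N\}$, then $\|\mathcal T(X)\|\le(1+\lceil\log_2N\rceil)\|X\|$.
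\end{lemma}

\begin{proof}
Pad with zeros so that the number of times is $2^{\lceil\log_2N\rceil}$. For $s<t$ there is exactly one dyadic interval with $s$ in its left half and $t$ in its right half. The submatrices given by the intervals of one length occupy disjoint rows and columns, so their sum has norm at most $\|X\|$. The same holds for the block diagonal. There are $\lceil\log_2N\rceil$ lengths.
\end{proof}

\begin{theorem}[Standard results]\label{thm:cited}
\leavevmode
\begin{enumerate}
\item[(a)] \textup{(Regular $H_2$ control; \citealp[Chapter~6]{cf}.)} If $A$ is stable and $\lambda>0$, then $J_\lambda$ is attained by a stabilizing controller of order $n$.
\item[(b)] \textup{(Tarski--Seidenberg and {\L}ojasiewicz; \citealp[Chapter~2]{bcr}.)} A set defined by a first-order formula in real polynomial equations and inequalities is semialgebraic. A semialgebraic function $\varphi:(0,1)\to\mathbb R$ with $\varphi(0+)=0$ satisfies $\varphi(\lambda)=\OO(\lambda^\alpha)$ as $\lambda\to0$, for some $\alpha>0$.
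\end{enumerate}
\end{theorem}

The rank conditions of regular $H_2$ theory hold in (a) because $A$ is stable, the cost contains $\lambda\|u_t\|^2$, and the output contains the independent noise $\sqrt\lambda\,\nu_t$.

\end{document}
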